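# Which Forecasts Must a Good Test See?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces a probability measure on infinite binary sequences. A tester reads only a prescribed set of its conditional forecasts. This set grows with the data and includes the forecasts along the observed history. Fix $0<\varepsilon<1$, and call a Borel test good if it passes the truth with probability $1-\varepsilon$ while an uninformed expert cannot come arbitrarily close to this guarantee. I show that a good test that rejects in finite time exists if and only if, after some finite history, the tester knows infinitely many forecasts along a single path. That path may already have been ruled out by the data. If every newly disclosed forecast concerns a continuation of the observed history, the same condition is necessary and sufficient for tests that may wait for the entire infinite sequence.

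## 1. Introduction

Alice consults an expert who claims to know the process that generates a sequence of 0's and 1's. The expert commits to a theory, which gives the odds of the next outcome after every finite history. Alice would like a test that an informed expert is likely to pass and that an uninformed expert cannot pass equally well by choosing his theory at random. The question in this paper is which parts of the theory she must read.

Foster and Vohra (1998) show that calibration tests do not serve her purpose. Lehrer (2001), Sandroni (2003) and Vovk and Shafer (2005) reach the same conclusion for larger classes of tests. Sandroni (2004, Proposition 1) asserts it for all tests: whenever the truth passes with probability $1-\varepsilon$, an uninformed expert can avoid rejection in finite time with that probability, whatever the data.

That assertion is false as stated.¹ Following Dekel and Feinberg (2006), Olszewski and Sandroni (2009a, 2009b) obtain tests that cannot be manipulated, including tests that reject in finite time. The impossibility result survives for two large classes. Olszewski and Sandroni (2008) prove it for *future-independent* tests, in which a rejection at period $t$ is based on forecasts up to period $t$. Shmaya (2008) proves it for Borel *prequential* tests, which may wait forever but use only the forecasts along the realized path. In both classes Alice knows finitely many forecasts at each date. In the test of Olszewski and Sandroni (2009b) she has the whole theory at the outset.

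I locate the boundary between these cases. A *disclosure rule* specifies which forecasts Alice knows after each finite history. She remembers what she has read and always knows the forecasts along the observed history. Call a set of forecasts *thin* if only finitely many of them lie on any one path. Proposition 1 shows that, among Borel tests that reject in finite time, no good test exists if and only if Alice's information is thin after every finite history.

For example, let 1 stand for an earthquake. Alice may ask at the outset for the forecast on the day after the first earthquake, for every possible date of that earthquake. She may even ask for all forecasts in the following $2^n$ days when the first earthquake comes on day $n$. These are infinitely many forecasts, about arbitrarily distant dates, and her test may use any Borel property of them. But they form a thin set, and she has no good test. Suppose instead that she asks for the odds of an earthquake on day $n$ given none before, for infinitely many $n$, however sparse. Then she has a good test.

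Both directions require new arguments. With infinitely many forecasts in hand, Alice can condition on their tail behavior, and this defeats the usual passage from finite to infinite horizons. In the other direction, the path on which she knows infinitely many forecasts may be one that can no longer occur. I show that even this purely counterfactual information yields a good test.

Proposition 2 concerns *forward-looking* rules, under which each newly disclosed forecast is conditional on a continuation of the observed history. For these rules, thinness implies that every Borel test that passes the truth can be manipulated, even if its verdict needs the whole infinite sequence. Shmaya's theorem, for binary outcomes, is the case of the smallest rule. If thinness fails for a forward-looking rule, Alice can reduce the uninformed expert's guarantee to zero.

Section 2 states the results and explains the arguments informally. Section 3 concludes, and Section 4 contains the proofs.

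¹ The gap is in statement (4.1) of that paper. Diagonalization produces a limit on a countable algebra, but the limit need not be countably additive.

## 2. Model and Results

Let $\Omega=\{0,1\}^\infty$ be the set of paths. Let $H$ be the set of finite histories, including the empty history $e$. Write $|s|$ for the length of $s$, $w|t$ for the first $t$ outcomes of $w$, and $s\preceq u$ if $s$ is a prefix of $u$ (possibly $u$ itself). Let $C(s)$ be the set of paths that extend $s$, and let $H_s=\{u\in H: s\preceq u\}$.

A *theory* is a probability measure $P$ on $\Omega$. The set $\Delta(\Omega)$ of theories carries the weak topology. The *forecast* of $P$ at $s$ is $f_P(s)=P(C(s1))/P(C(s))$, with $f_P(s)=1/2$ if $P(C(s))=0$. A function of $P$ *depends only on* $U\subseteq H$ if it takes the same value at any two theories whose forecasts agree on $U$. The same term applies to sets, through their indicators.

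**Definition 1.** A *test* is a Borel function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$, where 0 means rejection. It *passes the truth with probability* $1-\varepsilon$ if $P\{w: T(w,P)=1\}\ge 1-\varepsilon$ for every $P$.

**Definition 2.** The *value* of $T$ to an uninformed expert is
$$\operatorname{val}(T)=\sup_{\zeta}\ \inf_{w\in\Omega}\ \zeta\{P: T(w,P)=1\},$$
where $\zeta$ ranges over Borel probability measures on $\Delta(\Omega)$. The test is *good at level* $\varepsilon$ if it passes the truth with probability $1-\varepsilon$ and $\operatorname{val}(T)<1-\varepsilon$.

So a good test separates the two types by a positive margin. Sandroni (2004) does not require a margin. Without one, even a prequential test can qualify merely because the supremum is not attained (Remark 2).

**Definition 3.** A *disclosure rule* $I$ assigns to each $s\in H$ a set $I(s)\subseteq H$ such that $s\in I(s)$, and $I(s)\subseteq I(u)$ whenever $s\preceq u$. It is *forward-looking* if $I(sb)\subseteq I(s)\cup H_{sb}$ for all $s\in H$ and $b\in\{0,1\}$.

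After observing $s$, Alice knows the forecasts at the histories in $I(s)$. Her questions may vary with the data, though not with the expert's earlier answers. For a path $w$, let $I(w)=\bigcup_t I(w|t)$.

**Definition 4.** A test $T$ is an *$I$-test* if $T(w,\cdot)$ depends only on $I(w)$, for every $w$. It is a *finite-time $I$-test* if there are Borel sets $D(s)\subseteq\Delta(\Omega)$, with $D(s)$ depending only on $I(s)$, such that
$$T(w,P)=0\iff P\in D(w|t)\text{ for some }t.$$

No bound is placed on the date of rejection. Prequential tests correspond to $I(s)=\{u:u\preceq s\}$. Future-independent tests are the finite-time tests for $I(s)=\{u:|u|\le|s|\}$. Sandroni (2004) considers $I(s)=H$.

**Definition 5.** A set $U\subseteq H$ is *thin* if every path has only finitely many prefixes in $U$.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and a disclosure rule $I$. A finite-time $I$-test that is good at level $\varepsilon$ exists if and only if some $I(s)$ is not thin. More precisely, among finite-time $I$-tests that pass the truth with probability $1-\varepsilon$:*

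*(a) If every $I(s)$ is thin, then every test has $\operatorname{val}(T)\ge1-\varepsilon$.*

*(b) If some $I(s)$ is not thin, then some test has $\operatorname{val}(T)\le 1-\varepsilon-\min\{\varepsilon,1-\varepsilon\}/24$.*

*(c) If some $I(s)$ contains infinitely many prefixes of a path in $C(s)$, then some test has $\operatorname{val}(T)=0$.*

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and a forward-looking disclosure rule $I$. If every $I(s)$ is thin, then every $I$-test that passes the truth with probability $1-\varepsilon$ has $\operatorname{val}(T)\ge1-\varepsilon$. Otherwise, some finite-time $I$-test passes the truth with probability $1-\varepsilon$ and has $\operatorname{val}(T)=0$.*

The forward-looking assumption cannot simply be dropped. Under the future-independent rule each $I(s)$ is finite, but $I(w)=H$, so every test is an $I$-test.

The idea behind Proposition 1(a) is as follows. Round all forecasts to finite grids. A Borel function of the rounded forecasts is continuous once a first category set is removed. A theory avoids this set if it displays certain finite patterns, and each pattern can be planted in any of infinitely many places. When Alice's information is thin, a path visits only finitely many of these places. Hence any process can be given all the patterns by changing it on an event of small probability. Moreover, finitely many places per pattern suffice for all processes at once. This yields a compact set of theories that approximates every process in total variation, and on which Alice's decisions are continuous. On this set the minimax and limit arguments are valid.

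For Proposition 1(b), suppose that after $s$ Alice learns how much weight the theory puts on following some other path forever. Near that path, she tests more severely if the data eventually leave it. A theory that puts weight on never leaving uses up little of her allowance for rejecting the truth. After $s$ she can bound how much is left over, and she spends it there. The expert cannot protect himself both against a late departure and against $s$.

Proposition 2 is proved by showing that, apart from a set of theories the expert can avoid, any $I$-test is dominated by one that rejects in finite time and has almost the same level.

## 3. Conclusion

For Borel tests that reject in finite time, the impossibility of screening experts holds exactly when the tester never knows, at a finite date, infinitely many forecasts along one path. She may read infinitely many forecasts, about arbitrarily remote or counterfactual events, and still have no good test. For forward-looking rules, waiting for the entire data sequence does not move this boundary. I do not characterize the remaining rules for tests that wait forever, nor do I treat rules that adapt to the expert's answers.

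## 4. Proofs of Propositions 1 and 2

I use the following standard facts about nonempty Polish spaces (see Kechris (1995)). Every Borel set differs from an open set by a meager (first category) set. If $B\times Y$ is meager in $X\times Y$, then $B$ is meager in $X$. Every nonempty Borel set is a continuous image of $\mathbb N^{\mathbb N}$. I also use Ville's inequality: a nonnegative supermartingale that starts at $c$ reaches $[1,\infty)$ with probability at most $c$.

### 4.1. Proof of Proposition 1(a)

Fix $\delta>0$. For each $u\in H$, choose a finite set $F_u\subset(0,1)$ that comes within $\delta2^{-|u|-1}$ of every point of $[0,1]$. The product $\Theta=\prod_{u\in H}F_u$ is compact and metrizable. Each $\theta\in\Theta$ defines a theory $P_\theta$ with $f_{P_\theta}=\theta$, and $\theta\mapsto P_\theta$ is continuous. So a Borel probability measure on $\Theta$ induces one on $\Delta(\Omega)$. For $E\subseteq\Theta\times\Omega$, write $E_\theta=\{w:(\theta,w)\in E\}$.

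Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and let $C(J)=\bigcup_{u\in J}C(u)$ for $J\subseteq H$. Coupling two processes period by period, and bounding the probability of a first disagreement, gives
$$\text{for every }Q\in\Delta(\Omega)\text{ there is }\theta\in\Theta\text{ with }\|Q-P_\theta\|\le\delta; \tag{4.1}$$
$$\text{if }\theta=\theta'\text{ outside }J,\text{ then }\|P_\theta-P_{\theta'}\|\le P_\theta(C(J)). \tag{4.2}$$

Call $N\subseteq\Theta$ *negligible* if it is contained in a countable union of closed nowhere dense sets, each of which depends only on some thin set. Countable unions of negligible sets are negligible. A statement holds *quasi-everywhere* (q.e.) if it holds outside a negligible set.

If $B\subseteq\Theta$ depends only on a thin set $U$, it is the product of a subset of $\prod_{u\in U}F_u$ with the remaining factors. Applying the standard facts to that subset gives
$$\text{if }B\text{ is meager, it is negligible; if }B\text{ is Borel, it agrees q.e. with an open set.} \tag{4.3}$$

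The next lemma is the main step. The description of comeager sets by finite patterns is classical (see Talagrand (1980)). The idea of planting patterns where they are unlikely to matter is borrowed from Blackwell (1980).

**Lemma 1.** *For every negligible $N$ there is a compact $K\subseteq\Theta\setminus N$ such that, for every $Q\in\Delta(\Omega)$, some $\theta\in K$ satisfies $\|Q-P_\theta\|\le2\delta$.*

**Proof.** Let $N\subseteq\bigcup_{j\ge1}N_j$, where $N_j$ is closed, nowhere dense, and depends only on the thin set $U_j$. A *pattern* is an element $z\in\prod_{u\in J}F_u$, where the domain $J$ is finite. Let $[z]$ be the clopen set of all $\theta$ that extend $z$.

I first claim that for every $j$ and every finite $M\subseteq H$ there is a pattern $z$, with domain in $U_j\setminus M$, such that $[z]\cap N_j=\emptyset$. List the patterns $a_1,\dots,a_m$ with domain $M$. Since $N_j$ is nowhere dense, one can successively choose patterns $z_1,\dots,z_m$, with domains disjoint from $M$, such that each extends the previous one and $[a_i]\cap[z_i]$ misses $N_j$. Then $[z_m]$ misses $N_j$. Since $N_j$ depends only on $U_j$, the restriction of $z_m$ to $U_j$ proves the claim.

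Now select finitely many patterns for each $j$, recursively. At stage $j$, the claim gives patterns $z_{j,1},z_{j,2},\dots$ with $[z_{j,k}]\cap N_j=\emptyset$, whose domains $J_{j,k}\subseteq U_j$ are disjoint from each other and from the domains retained at earlier stages. Because $U_j$ is thin, each path belongs to $C(J_{j,k})$ for only finitely many $k$. By dominated convergence, $P_\theta(C(J_{j,k}))\to0$ as $k\to\infty$, for every $\theta$. Hence the open sets
$$\{\theta: P_\theta(C(J_{j,k}))<\delta2^{-j}\},\qquad k\ge1,$$
cover $\Theta$. By compactness, those with $k\le k_j$ cover it, for some $k_j$. Retain only $z_{j,1},\dots,z_{j,k_j}$.

The set
$$K=\bigcap_{j\ge1}\ \bigcup_{k\le k_j}[z_{j,k}]$$
is compact and misses $N$. Given $Q$, take $\theta$ as in (4.1). For each $j$ choose $k(j)\le k_j$ with $P_\theta(C(J_{j,k(j)}))<\delta2^{-j}$. Overwrite $\theta$ with all the patterns $z_{j,k(j)}$, whose domains are disjoint. The result $\theta'$ lies in $K$, and $\|P_\theta-P_{\theta'}\|\le\delta$ by (4.2). ∎

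On $K$, the minimax and limit argument of Sandroni (2004) and Olszewski and Sandroni (2008) can be carried out.

**Lemma 2.** *For each $s\in H$, let $D_s\subseteq\Theta$ be a Borel set that depends only on some thin set. Let $R=\bigcup_s D_s\times C(s)$. Suppose that $P_\theta(R_\theta)\le c$ outside a negligible set $N$. Then there is a Borel probability measure $\zeta$, carried by a compact subset of $\Theta\setminus N$, such that*
$$\zeta\{\theta:(\theta,w)\in R\}\le c+2\delta\quad\text{for every }w\in\Omega.$$

**Proof.** By (4.3), enlarge $N$ so that each $D_s$ agrees with an open set outside $N$. Take $K$ from Lemma 1. Then $O(s)=K\cap\bigcup_{u\preceq s}D_u$ is open in $K$.

Fix $r\in\mathbb N$. Consider the zero-sum game in which the expert picks $\theta\in K$, nature picks $s\in\{0,1\}^r$, and the expert loses 1 if $\theta\in O(s)$ and 0 otherwise. The expert has only finitely many distinct loss vectors, so this is a finite game. Any mixed strategy of nature is the marginal of some $Q\in\Delta(\Omega)$. Against it, the point $\theta$ given by Lemma 1 has expected loss at most $Q(R_\theta)\le c+2\delta$. By the minimax theorem there is a probability measure $\zeta_r$ on $K$ with $\zeta_r(O(s))\le c+2\delta$ whenever $|s|=r$, and hence whenever $|s|\le r$.

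Since $K$ is compact and metrizable, a subsequence of $(\zeta_r)$ converges weakly to a Borel probability measure $\zeta$ on $K$. As $O(s)$ is open, the portmanteau theorem gives $\zeta(O(s))\le c+2\delta$ for all $s$. Finally, $O(w|t)$ increases to $\{\theta\in K:(\theta,w)\in R\}$. ∎

To prove Proposition 1(a), apply Lemma 2 with $D_s=\{\theta:P_\theta\in D(s)\}$ and $c=\varepsilon$. This gives $\operatorname{val}(T)\ge1-\varepsilon-2\delta$, and $\delta$ was arbitrary. ∎

**Remark 1.** If $I(s)$ is finite, then $D_s$ is clopen whether or not $D(s)$ is Borel. Thus the proof also covers future-independent tests with no measurability assumption.

### 4.2. Proof of Proposition 1(b) and (c)

Suppose that $I(s)$ contains prefixes $u_1\prec u_2\prec\cdots$ of a path $w^*$. Discarding finitely many, assume $|u_1|>|s|$. Let $v_n$ be the one-period extension of $u_n$ that leaves $w^*$. Given $P$, let $q_n$ be the probability that the forecast $f_P(u_n)$ assigns to moving to $v_n$. Put
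$$G_0=1,\qquad G_n=\prod_{j\le n}(1-q_j),\qquad G=\lim_n G_n.$$
These are Borel functions of $P$ that depend only on $I(s)$. Since $P(C(u_{j+1}))\le(1-q_j)P(C(u_j))$,
$$P(C(v_n))\le P(C(u_1))\,(G_{n-1}-G_n). \tag{4.4}$$

**Proof of (c).** Let $w^*\in C(s)$. The test adapts the punctured cylinders of Olszewski and Sandroni (2009b). Let $m(P)$ be the least $m$ with $G_m-G\le\varepsilon$. Put $D(v_n)=\{P:m(P)<n\}$, and let all other sets $D(u)$ be empty. Since $s\preceq v_n$, this defines a finite-time $I$-test. By (4.4), it rejects the truth with probability at most $G_{m(P)}-G\le\varepsilon$. For every $\zeta$, $\zeta(D(v_n))\to1$. So the value is 0. ∎

The remaining case needs a way to reject with a prescribed probability. I use the data as the randomizing device, by means of bold play (Dubins and Savage (1965)). Let $\mu_v$ be the law of the path that starts with $v$ and continues by fair coin tosses.

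Given $v\in H$, a theory $P$ and a number $\lambda_v\in[0,1]$, define $\lambda_u$ for $u\succeq v$ recursively. Let $b$ be the outcome to which $f_P(u)$ assigns the smaller probability, with $b=0$ in a tie. Let $b'$ be the other outcome. Put
$$\lambda_{ub}=\min\{1,2\lambda_u\},\qquad \lambda_{ub'}=\max\{0,2\lambda_u-1\}.$$
The *subtest at $v$ of size $\lambda_v$* rejects as soon as the data reach a history $u$ with $\lambda_u=1$. Note that $\lambda_u$ is a Borel function of $\lambda_v$ and the forecasts at prefixes of $u$.

**Lemma 3.** *The set of paths on which the subtest rejects $P$ has $P$-probability at most $\lambda_vP(C(v))$, and $\mu_v$-probability exactly $\lambda_v$.*

**Proof.** The average of $\lambda_{ub}$ and $\lambda_{ub'}$ is $\lambda_u$, and $P$ gives the larger of the two a weight of at most $1/2$. So $\lambda$ is a supermartingale under $P(\cdot\mid C(v))$ when $P(C(v))>0$. Ville's inequality gives the first claim. Under $\mu_v$, $\lambda$ is a bounded martingale. It is absorbed in $\{0,1\}$ with probability at least $1/2$ in each period. Hence it is absorbed at 1 with probability $\lambda_v$. ∎

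**Proof of (b).** By (c), it suffices to treat $w^*\notin C(s)$. Let $r$ be the longest common prefix of $s$ and $w^*$. Let $x$ and $y$ be its one-period extensions, with $x\preceq u_1$ and $y\preceq s$. Let $p$ be the probability that $f_P(r)$ assigns to moving to $x$. Put $\sigma=1$ if $p\le1/2$, and $\sigma=-1$ otherwise. Define a function on $\Omega$ by
$$X_P=\sigma\big(1_{C(x)}-p\,1_{C(r)}\big)+(1-p)\Big(\sum_{n\ge1}(2-G_{n-1})1_{C(v_n)}-\tfrac32\,1_{C(x)}\Big)+pG\,1_{C(s)}.$$
The cylinders $C(v_n)$ are disjoint subsets of $C(x)$, and $|X_P|\le3$.

*Step 1: $E^P X_P\le0$.* The first term has mean zero. Let $\rho=P(C(r))$, so that $P(C(u_1))\le P(C(x))=\rho p$ and $P(C(s))\le\rho(1-p)$. Note that
$$\sum_n(2-G_{n-1})(G_{n-1}-G_n)\le\int_G^1(2-\tau)\,d\tau=\tfrac32-2G+\tfrac12G^2\le\tfrac32-G.$$
By (4.4), the second term has mean at most $-\rho p(1-p)G$. The third has mean at most $\rho p(1-p)G$.

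*Step 2: the test.* Take all histories that leave $w^*$ at their last outcome, and replace $y$ by its extensions of length $|s|$. Call the resulting set $V$. It contains $s$ and every $v_n$, and the cylinders $C(v)$, $v\in V$, partition $\Omega\setminus\{w^*\}$. On each of them $X_P$ has a constant value $X_P(v)$. In particular,
$$X_P(v_n)=(1-p)\big(\sigma+\tfrac12-G_{n-1}\big),\qquad X_P(s)=p(G-\sigma).$$
For $v\ne s$, the value $X_P(v)$ involves only forecasts at prefixes of $v$. The value $X_P(s)$ involves only forecasts in $I(s)$.

Let $\kappa=\min\{\varepsilon,1-\varepsilon\}/3$, so that $0\le\varepsilon+\kappa X_P\le1$ everywhere. At each $v\in V$, run the subtest of size $\varepsilon+\kappa X_P(v)$. Never reject on $w^*$. This is a finite-time $I$-test $T$. By Lemma 3 and Step 1, it rejects the truth with probability at most $E^P(\varepsilon+\kappa X_P)\le\varepsilon$.

*Step 3: the value.* Write $d=1-2p$. For every $P$,
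$$\lim_n\big(X_P(v_n)+X_P(s)\big)=\tfrac14+|d|+d\big(\tfrac14-G\big)\ge\tfrac14.$$
Draw $P$ from any $\zeta$ and, independently, draw $w$ from $\frac12(\mu_{v_n}+\mu_s)$. By Lemma 3, the probability of rejection is
$$\varepsilon+\frac\kappa2\int\big(X_P(v_n)+X_P(s)\big)\,d\zeta(P).$$
By bounded convergence, its limit is at least $\varepsilon+\kappa/8$. Fubini's theorem gives $\sup_w\zeta\{P:T(w,P)=0\}\ge\varepsilon+\kappa/8$. This proves (b) and completes the proof of Proposition 1. ∎

**Remark 2.** Keep $\kappa$ and the definition of $\sigma$, but let $p=f_P(e)$, $V=\{0,1\}$ and $X_P=\sigma(1_{C(1)}-p)$. The resulting prequential test passes the truth with probability $1-\varepsilon$. If some $\zeta$ passed with probability at least $1-\varepsilon$ on every path, then $X_P(0)$ and $X_P(1)$ would both have nonpositive $\zeta$-mean. Their sum is $|1-2p|$, so $p=1/2$ almost surely. But then $X_P(1)=1/2$, a contradiction. So the guarantee $1-\varepsilon$ in Proposition 1(a) need not be attained.

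### 4.3. Proof of Proposition 2

Suppose first that some $I(s)$ is not thin, and take such an $s$ of minimal length. Let $w^*$ have infinitely many prefixes in $I(s)$. If $s=e$, then $w^*\in C(s)$. If $s=s'b$, then $I(s')$ is thin and $I(s)\subseteq I(s')\cup H_s$, so again $w^*\in C(s)$. Proposition 1(c) applies.

From now on every $I(s)$ is thin. Fix $\delta$ and $\Theta$ as in Section 4.1. The plan follows Vovk's (2009) use of Choquet's capacitability argument for prequential events. Here one period may bring infinitely many new forecasts, and Lemma 2 requires Borel dependence on them. Working modulo negligible sets provides this.

A *capital process from $s$* is a family of Borel functions $S_u:\Theta\to[0,\infty)$, $u\in H_s$, such that $S_u$ depends only on $I(u)$ and
$$S_u(\theta)\ge(1-\theta(u))S_{u0}(\theta)+\theta(u)S_{u1}(\theta)\quad\text{q.e.} \tag{4.5}$$
It is a *cover* of $E\subseteq\Theta\times\Omega$ if it takes values in $[0,1]$ and, for all $\theta$ outside some negligible set,
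$$w\in E_\theta\cap C(s)\ \Longrightarrow\ S_{w|t}(\theta)=1\text{ for all large }t.$$
Let $\gamma(E)$ be the infimum of the numbers $c\ge0$ such that some cover of $E$ from $e$ has $S_e\le c$ q.e. The constant process 1 is a cover, so $\gamma\le1$. Clearly $\gamma$ is monotone and $\gamma(\emptyset)=0$.

**Lemma 4.** *For every $E\subseteq\Theta\times\Omega$ there is a capital process $W$ from $e$, with values in $[0,1]$, such that for each $s$:*

*(i) every cover $S$ of $E$ from $s$ satisfies $W_s\le S_s$ q.e.;*

*(ii) for every $\eta>0$, some cover $S$ of $E$ from $s$ satisfies $S_s\le W_s+\eta$ everywhere.*

**Proof.** Fix $s$. For each rational $q$ and each pattern $z$, choose, if there is one, a cover $S$ of $E$ from $s$ such that $S_s<q$ on a comeager subset of $[z]$. List the chosen covers, together with the constant process 1, as $S^1,S^2,\dots$. Put $W_s=\inf_nS^n_s$. This function is Borel and depends only on $I(s)$.

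Suppose that (i) fails for some $S$. By (4.3), $\{S_s<W_s\}$ is not meager. So for some rational $q$ and some pattern $z$, the Borel set $\{S_s<q<W_s\}$ is comeager in $[z]$. Then a cover was chosen for $(q,z)$, so $W_s<q$ on a comeager subset of $[z]$. This contradicts the Baire category theorem.

For (ii), let $n(\theta)$ be the least $n$ with $S_s^n(\theta)<W_s(\theta)+\eta$. Put $S_u(\theta)=S_u^{n(\theta)}(\theta)$. The index $n(\theta)$ is Borel and depends only on $I(s)\subseteq I(u)$, and only countably many exceptional sets are involved. So $S$ is a cover.

Finally, the restriction of $S^n$ to $H_{sb}$ is a cover from $sb$. By (4.5) and (i), $S_s^n\ge(1-\theta(s))W_{s0}+\theta(s)W_{s1}$ q.e. Taking the infimum over $n$ gives (4.5) for $W$. ∎

The next proof uses the restarting device from the game-theoretic zero-one law of Shafer, Vovk and Takemura (2012).

**Lemma 5.** *If $E_1\subseteq E_2\subseteq\cdots$ and $E=\bigcup_kE_k$, then $\gamma(E)=\sup_k\gamma(E_k)$.*

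**Proof.** Let $c=\sup_k\gamma(E_k)$, and let $W^k$ be the process of Lemma 4 for $E_k$. By (i) and (ii), $W_s^k\le W_s^{k+1}$ q.e. for every $s$, and $W^k_e\le c$ q.e. Hence $W=\sup_kW^k$ is a capital process with $W_e\le c$ q.e.

Fix $0<\alpha<\beta<1$ and, for the moment, fix $k$. For each $s$, take a cover $S^s$ of $E_k$ from $s$ with $S^s_s\le W^k_s+\beta-\alpha$. Define
$$A^s_s=\beta,\qquad A^s_u=S^s_u\,1_{\{W_s\le\alpha\}}\quad\text{for }u\succ s.$$
Since $S^s_s\le\beta$ on $\{W_s\le\alpha\}$, this is a capital process from $s$.

Given $\theta$ and $u$, define *restarts* along $u$ as follows. Let $s_0=e$. Let $s_{n+1}$ be the shortest $v$ with $s_n\prec v\preceq u$ and $A_v^{s_n}(\theta)=1$, if there is one. If $s_n$ is the last restart along $u$, put
$$Z^k_u(\theta)=\beta^{-n-1}A_u^{s_n}(\theta).$$
This function is Borel and depends only on $I(u)$. With the same $n$, the equality $Z^k_{ub}=\beta^{-n-1}A_{ub}^{s_n}$ holds whether or not $ub$ is a restart, because at a restart both sides equal $\beta^{-n-1}$. So $Z^k$ is a capital process. Also $Z^k_e=1$ and $Z^k_u\le\beta^{-|u|-1}$.

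For $\theta$ outside a negligible set, suppose that $(\theta,w)\in E_k$ and $W_{w|t}(\theta)\le\alpha$ for all $t$. Each $S^s$ is a cover, so every restart along $w$ is followed by another. As $Z^k_{s_n}=\beta^{-n}$, the process $Z^k$ is unbounded along $w$.

Now fix $\eta>0$ and put
$$Y=W/\alpha+\eta\sum_{k\ge1}2^{-k}Z^k.$$
This is a capital process with $Y_e\le c/\alpha+\eta$ q.e. For $\theta$ outside a negligible set, it reaches $[1,\infty)$ along every $w\in E_\theta$. Replace $Y$ by the constant 1 from the first time it reaches $[1,\infty)$. This preserves (4.5) and gives a cover of $E$. So $\gamma(E)\le c/\alpha+\eta$. Let $\alpha\to1$ and $\eta\to0$. ∎

**Lemma 6.** *Let $I$ be forward-looking with every $I(s)$ thin, and let $T$ be an $I$-test that passes the truth with probability $1-\varepsilon$. Then $R=\{(\theta,w):T(w,P_\theta)=0\}$ satisfies $\gamma(R)\le\varepsilon$.*

**Proof.** Suppose that $\gamma(R)>c\ge0$. It suffices to find $\theta$ with $P_\theta(R_\theta)\ge c$.

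*Step 1: a compact subset.* The set $R$ is Borel and nonempty, so $R=g(\mathbb N^{\mathbb N})$ for some continuous $g$. By Lemma 5, one can successively choose $n_1,n_2,\dots$ so that each set
$$R^k=g\big(\{a:a_i\le n_i\text{ for all }i\le k\}\big)$$
has $\gamma(R^k)>c$. The set $L=g(\{a:a_i\le n_i\text{ for all }i\})$ is a compact subset of $R$.

Every open $O\supseteq L$ contains some $R^k$. Otherwise there are points $a^k$ with $a_i^k\le n_i$ for $i\le k$ and $g(a^k)\notin O$. A subsequence converges to some $a$ with $a_i\le n_i$ for all $i$. Then $g(a)\in L\setminus O$, which is impossible. Hence $\gamma(O)>c$ for every open $O\supseteq L$.

*Step 2: finite approximations.* Let $L^t$ be the set of pairs $(\theta,w)$ for which some $(\theta',w')\in L$ satisfies
$$w'|t=w|t\quad\text{and}\quad\theta'=\theta\text{ on }\{u\in I(w|t):|u|<t\}.$$
The sets $L^t$ are clopen, decrease in $t$, and contain $L$. So $\gamma(L^t)>c$.

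Moreover, $\bigcap_tL^t\subseteq R$. Indeed, if $(\theta,w)$ lies in every $L^t$, a limit point of the corresponding pairs in $L$ has the form $(\theta',w)\in L$, with $\theta'=\theta$ on $I(w)$. Since $T$ is an $I$-test, $(\theta,w)\in R$.

*Step 3: $\gamma(L^t)\le\max_\theta P_\theta(L^t_\theta)$.* Fix $t$ and put
$$\phi_s(\theta)=P_\theta(L^t_\theta\mid C(s)),\qquad S_s(\theta)=\max\{\phi_s(\theta'):\theta'=\theta\text{ on }I(s)\}.$$
Both functions involve only finitely many coordinates, and $S_s$ depends only on $I(s)$. Because $I$ is forward-looking, $I(w)\subseteq I(s)\cup H_s$ for every $w\in C(s)$. Thus $\phi_s$ depends only on $I(s)\cup H_s$.

To verify (4.5), fix $\theta$ and $s$. For $b=0,1$, let $\theta^b$ attain the maximum that defines $S_{sb}(\theta)$. Let $\theta'$ equal $\theta^0$ on $H_{s0}$, $\theta^1$ on $H_{s1}$, and $\theta$ elsewhere. All four points agree on $I(s)$. So $\theta'$ agrees with $\theta^b$ on $I(s)\cup H_{sb}$, which equals $I(sb)\cup H_{sb}$. Therefore $\phi_{sb}(\theta')=S_{sb}(\theta)$, and
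$$S_s(\theta)\ge\phi_s(\theta')=(1-\theta(s))S_{s0}(\theta)+\theta(s)S_{s1}(\theta).$$
If $(\theta,w)\in L^t$ and $m\ge t$, then $S_{w|m}(\theta)=\phi_{w|m}(\theta)=1$. So $S$ is a cover of $L^t$, and $S_e\le\max_\theta P_\theta(L^t_\theta)$.

*Step 4: the limit.* By Steps 2 and 3, the closed sets $\{\theta:P_\theta(L^t_\theta)\ge c\}$ are nonempty and decrease in $t$. Take $\theta$ in their intersection. Then $P_\theta(R_\theta)\ge\lim_tP_\theta(L^t_\theta)\ge c$. ∎

To finish the proof of Proposition 2, let $T$ and $R$ be as in Lemma 6. Take a cover $S$ of $R$ from $e$ with $S_e\le\varepsilon+\delta$ q.e. Let $N$ be a negligible set outside which this bound, all the inequalities (4.5), and the covering property hold. Put
$$D_s=\{\theta:S_s(\theta)=1\},\qquad R'=\bigcup_sD_s\times C(s).$$
For $\theta\notin N$, the covering property gives $R_\theta\subseteq R'_\theta$, and Ville's inequality gives $P_\theta(R'_\theta)\le\varepsilon+\delta$. Lemma 2 yields a measure $\zeta$, carried by a compact subset of $\Theta\setminus N$, such that for every $w$,
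$$\zeta\{\theta:T(w,P_\theta)=0\}\le\zeta\{\theta:(\theta,w)\in R'\}\le\varepsilon+3\delta.$$
Since $\delta$ was arbitrary, $\operatorname{val}(T)\ge1-\varepsilon$. ∎
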